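# What Does Clamping Compute in a Taylor Chemical Boltzmann Machine?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hold a few switches of a driven biochemical network fixed and let the others settle. Has the network computed a conditional probability? If not, does its free-running behavior constrain the result at all? We answer both questions for the Taylor series chemical Boltzmann machine (TCBM) of Poole et al., a network of binary switches with symmetric catalytic weights. Clamping agrees with conditioning at every node if and only if the positive weights and the negative weights each form disjoint uniform cliques. In general there is no constraint. Any strictly positive distributions, prescribed separately for the $3^N$ clampings of $N$ visible nodes, are exactly the clamped steady states of a single TCBM. This takes $O(4^N)$ reactions, which is optimal. Finally, the clique machines are themselves exactly universal for inference. They sample and condition any Gibbs distribution whose energy is computed by a circuit, with size linear in the circuit and at most three neighbors per node.

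## 1 Introduction

A cell receives information when its environment fixes the state of some of its molecules and the rest of its chemistry responds. It is tempting to read this response as inference. For a Boltzmann machine (BM) the reading is correct, because clamping a set of nodes makes the others sample their conditional distribution [1]. Signaling networks, however, are driven out of equilibrium, and for them the reading needs justification.

Poole et al. [2] gave two exact chemical implementations of BMs, together with a much simpler approximate one, the TCBM. In a TCBM, each active switch catalyzes the activation or deactivation of its neighbors, much as in a phosphorylation network. They found that a clamped TCBM can classify and generate handwritten digits, and noted that no formal relation between its clamping and conditioning was known. This suggests treating all clamping experiments as one object, and asking which families of clamped steady states a TCBM can have.

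Later work extended inference to general detailed balanced chemical reaction networks (CRNs) [3] and showed how to program a single stationary distribution [4]. The connection between conditioning and balance is classical [5]. In the study of causality, it is known that intervening on a dynamical equilibrium can differ from conditioning [6,7], and that structural causal models need not describe the result [8]. To our knowledge, the possible families of clamped steady states have not been determined for the TCBM or for any comparable class of driven networks.

Specifically, we prove three theorems, all for the TCBM exactly as defined in [2]. Theorem 1 classifies the TCBMs in which clamping is conditioning, which we call balanced. Theorem 2 shows that with hidden nodes, the clamped steady states of a TCBM can be chosen arbitrarily and independently of one another. Theorem 3 shows that balanced TCBMs represent distributions exactly and compactly. Its proof also gives a statement about ordinary spin systems. Universal spin models [9,10] reproduce marginals in a strong-coupling limit, and the exact transformations of [11] reduce the order of interactions but not the degrees of spins. We obtain exact marginals with finite couplings, degree three and linear size.

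## 2 Relevant Background

### 2.1 Switch Networks and Clamping:

A **switch network** has a finite set $S$ of nodes. Node $i$ is one molecule, present as $X_i^{OFF}$ ($s_i=0$) or $X_i^{ON}$ ($s_i=1$), and it flips at a rate $r_i(s)>0$. Write $s^i$ for the state $s$ with node $i$ flipped. The resulting continuous time Markov chain (CTMC) has generator
$$\mathcal Lg(s)=\sum_i r_i(s)\,\big(g(s^i)-g(s)\big).$$
Its unique stationary distribution $\pi$ is strictly positive and is characterized by $\langle\mathcal Lg\rangle_\pi=0$ for all $g$.

Fix a set $V\subseteq S$ of $N$ **visible** nodes, with state $x$. A **clamping** is an assignment $u\in\{0,1\}^U$ to some $U\subseteq V$. It sets these nodes to $u$ and removes their flips. The clamped chain is irreducible, and we write $T^u$ for its stationary marginal on $V\setminus U$. The family $T=(T^u)$ is the **table** of the network. It includes the free-running distribution $T^\emptyset$. The table is a rational function of the rates, and is unchanged when all rates are multiplied by one constant.

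Let $\mathcal T_N$ be the set of all families consisting of one strictly positive distribution on $\{0,1\}^{V\setminus U}$ for each clamping. Every table lies in $\mathcal T_N$, which is an open subset of an affine space of dimension
$$\sum_{U\subseteq V}2^{|U|}\big(2^{N-|U|}-1\big)=4^N-3^N. \tag{1}$$

### 2.2 Taylor Series Chemical Boltzmann Machines (TCBMs):

A TCBM is specified by symmetric weights $w_{ij}$, with $w_{ii}=0$, and biases $\theta_i$. Put $a_{ij}=\max(w_{ij},0)$ and $b_{ij}=\max(-w_{ij},0)$. As in [2], a bias is a weight to a node that is always ON. We set the overall rate to 1 and merge the biases into the basal rates
$$p_i=1+\max(\theta_i,0),\qquad q_i=1+\max(-\theta_i,0).$$
The possible basal rates are thus exactly those with $\min(p_i,q_i)=1$. The reactions are
$$X_i^{OFF}\xrightarrow{p_i}X_i^{ON},\qquad X_j^{ON}+X_i^{OFF}\xrightarrow{a_{ij}}X_j^{ON}+X_i^{ON},$$
$$X_i^{ON}\xrightarrow{q_i}X_i^{OFF},\qquad X_j^{ON}+X_i^{ON}\xrightarrow{b_{ij}}X_j^{ON}+X_i^{OFF}.$$
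Node $i$ therefore has on-rate and off-rate
$$\alpha_i(s)=p_i+\sum_j a_{ij}s_j,\qquad \beta_i(s)=q_i+\sum_j b_{ij}s_j. \tag{2}$$
An **edge** is a pair with nonzero weight. A TCBM with $n$ nodes and $e$ edges has $2n+2e$ reactions.

## 3 When Clamping Is Conditioning

Clamping and conditioning can differ with only two nodes. For $w_{12}=\theta_1=1$ and $\theta_2=0$, the states $00,10,01,11$ have stationary probabilities proportional to $7,13,8,25$. Conditioned on $s_1=0$, node 2 is ON with probability $8/15$. With node 1 clamped to 0, that probability is $1/2$.

A **positive component** is a connected component of the graph of positive edges, with isolated nodes counted as components. **Negative components** are defined in the same way, so each node lies in one component of each sign. Write $(p;a)_n=p(p+a)\cdots(p+(n-1)a)$, with $(p;a)_0=1$.

**Theorem 1.** *For a TCBM with stationary distribution $\pi$, the following are equivalent.*

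*(a) Clamping any one node to either value gives the other nodes their conditional distribution under $\pi$.*

*(b) The same holds for every set of nodes.*

*(c) The CTMC satisfies detailed balance.*

*(d) Every positive component $A$ is a clique with a common weight $a_A$ and a common basal on-rate $p_A$. Every negative component $B$ is a clique with a common weight $-b_B$ and a common basal off-rate $q_B$.*

*In this case, with $n_A$ and $n_B$ the numbers of ON nodes in $A$ and $B$,*
$$\pi(s)\ \propto\ \frac{\prod_A (p_A;a_A)_{n_A}}{\prod_B (q_B;b_B)_{n_B}}. \tag{3}$$

*Proof.* The equivalence of (a), (b) and (c) is a standard partial balance argument [5]. Let $J_i(s)=\pi(s^i)r_i(s^i)-\pi(s)r_i(s)$. Stationarity says that $\sum_jJ_j=0$. The conditional distributions given a set $U$ are stationary for the clamped chains exactly when $\sum_{j\notin U}J_j=0$. Taking $U=\{i\}$ and subtracting, (a) gives $J_i=0$ for all $i$, which is (c). The same criterion shows that (c) implies (b), and (b) includes (a).

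Assume (c), and let $w_{ij}=a>0$. Take any $s$ with $s_i=s_j=0$. Turning on $i$ and $j$ in either order multiplies $\pi$ by the same factor. Since $b_{ij}=0$, this says
$$\frac{\alpha_i(s)}{\beta_i(s)}\cdot\frac{\alpha_j(s)+a}{\beta_j(s)}=\frac{\alpha_j(s)}{\beta_j(s)}\cdot\frac{\alpha_i(s)+a}{\beta_i(s)}.$$
Hence $\alpha_i(s)=\alpha_j(s)$ for all such $s$. By (2), $p_i=p_j$ and $a_{ik}=a_{jk}$ for all $k\ne i,j$. Applying this to both edges of a positive path of length two shows that the path closes into a triangle of equal weights. Positive components therefore have the stated form. If $w_{ij}<0$, the same computation gives $\beta_i(s)=\beta_j(s)$, and the claim for negative components follows.

Finally assume (d), and let node $i\in A\cap B$ be OFF. Turning it on multiplies the right side of (3) by $(p_A+a_An_A)/(q_B+b_Bn_B)=\alpha_i/\beta_i$. This proves (c) and (3). $\blacksquare$

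We call these TCBMs **balanced**. The balance is a property of the CTMC only, since the catalytic reactions have no reverses. The factors in (3) are Pólya urn weights and their reciprocals.

## 4 Programming Every Clamped Steady State

One might expect the symmetry of the weights to leave some weaker relation between clamping and conditioning. We show that none remains once hidden nodes are allowed. The reason is that a clamped node stops fluctuating, and a driven network can detect this. We first build a detector from general catalytic reactions, then approximate it by a TCBM, and finally remove the approximation error.

### 4.1 Detecting a Clamp:

A **rule** $(i,\chi,\gamma)$ flips node $i$ at rate $\gamma>0$ whenever a list of conditions holds. Each condition fixes the value of one node, and one of them fixes the value of $i$. We write $\chi(s)$ for the indicator that all the conditions hold. Chemically, a rule is a flip with any number of catalysts. A **rule network** is a switch network with
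$$r_i(s)=1+\sum_{\text{rules }(i,\chi,\gamma)}\gamma\,\chi(s).$$

Let $\Theta\subset\mathcal T_N$ be compact, and let $c>0$ be a lower bound for all the probabilities occurring in its members. For each $U\subsetneq V$, fix a cyclic Gray code on $\{0,1\}^{V\setminus U}$, that is, a directed cycle through all states that changes one bit per step.

For $T\in\Theta$ and $0<\delta<1$, the **flag network** has the visible nodes $x_i$ and $2N$ hidden flags $f_{i0},f_{i1}$. For a clamping $u$ of $U$, let $\phi(u)$ be the flag state in which $f_{ib}=1$ exactly when $i\in U$ and $u_i=b$. The rates are as follows.

- The flag $f_{ib}$ turns on at rate $\delta^2$. It turns off at rate $\delta^3$ if $x_i=b$, and at rate 1 otherwise.
- Every visible node flips at rate $\delta$.
- In addition, if $x=(u,y)$ and the flags equal $\phi(u)$, with $U\neq V$, then $y$ takes its next Gray code step at rate $c/T^u(y)\le1$.

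After all rates are multiplied by $\delta^{-3}$, this is a rule network. It has at most $4^N$ rules from the last item and $O(N)$ others.

**Lemma 1.** *As $\delta\to0$, the table of the flag network tends to $T$, uniformly on $\Theta$.*

*Proof.* Fix a clamping $u$ with $U\ne V$, and take probabilities in the clamped steady state. Equating the on and off fluxes of a flag $f=f_{ib}$ gives
$$\delta^2\Pr(f=0)=\delta^3\Pr(f=1,x_i=b)+\Pr(f=1,x_i\ne b).$$
In particular $\Pr(f=1,x_i\ne b)\le\delta^2$. If $i$ is clamped to $1-b$, then $\Pr(f=1)\le\delta^2$. If $i$ is clamped to $b$, the identity gives $\Pr(f=0)\le\delta$.

If $i$ is free, its flip rate lies in $[\delta,2]$. The event $\{f=1,x_i=b\}$ is then left at rate at least $\delta$, and the flux into it is at most $\delta^2+2\delta^2$. Its probability is thus at most $3\delta$, so $\Pr(f=1)\le4\delta$. Altogether, the flags equal $\phi(u)$ except with probability at most $8N\delta$.

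Let $\bar\pi$ be the marginal on the free visible nodes, and let $y^-$ precede $y$ in the Gray code. Applying $\langle\mathcal Lg\rangle=0$ to the indicator of $y$ gives
$$\frac{c\,\bar\pi(y^-)}{T^u(y^-)}-\frac{c\,\bar\pi(y)}{T^u(y)}=O(\delta).$$
So $\bar\pi/T^u$ is constant up to $O(\delta)$. Both distributions are normalized, and hence $\bar\pi=T^u+O(\delta)$. The implied constants depend only on $N$ and $c$. $\blacksquare$

### 4.2 One-Way Catalysis from Symmetric Weights:

In a TCBM, every catalyst is acted on by its substrate with the same rate constant. We suppress this back action with fast intermediate nodes, an idea related to insulation against retroactivity [12]. The following form of stochastic averaging [13] is proved in the appendix.

**Lemma 2.** *Consider a target switch network on $S\supseteq V$ whose rates depend continuously on a parameter in a compact set $\Theta$. Consider also switch networks on $S\sqcup F$, depending on this parameter and on $\lambda$, of the following form. Each $z\in F$ has on-rate $\alpha_z(s)$ and off-rate $\beta_z(s)$ depending only on the state $s$ of $S$. Each $i\in S$ flips at rate $r_i^0(s)+\sum_{z\in F}c_{iz}(s)\,z$, where $c_{iz}\ge0$ and $z$ also denotes the value of that node. Put $m_z=\alpha_z/(\alpha_z+\beta_z)$. Suppose that as $\lambda\to\infty$, uniformly on $\Theta$:*

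*(i) the largest flip rate in $S$, divided by $\min_{z,s}(\alpha_z+\beta_z)$, tends to 0;*

*(ii) each product $\max_s c_{iz}\cdot\max_s m_z$ stays bounded;*

*(iii) $r_i^0+\sum_z c_{iz}m_z$ tends to the target flip rate of $i$.*

*Then the tables of these networks tend to the table of the target, uniformly on $\Theta$.*

To count reactions, we split the conditions of each rule into at most two **blocks**. Different rules may share a block.

**Lemma 3.** *Consider a rule network on $S$ with $R$ rules, whose rate constants depend continuously on a parameter in a compact set $\Theta$. Let $\ell$ be the total size of its distinct blocks. Its table can be approximated arbitrarily well, uniformly on $\Theta$, by the tables of TCBMs with $O(|S|+R+\ell)$ reactions whose weights and biases are continuous in the parameter.*

*Proof.* We apply Lemma 2 three times. At each stage the target is the network from the preceding stage, with its large constant fixed, and $F$ is the set of new nodes.

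*Rule nodes.* Give the original nodes bias 0. Replace each rule $(i,\chi,\gamma)$ by a node $z$ of bias $\lambda-1$. Set $w_{iz}=\gamma$ if the rule turns $i$ on, and $w_{iz}=-\gamma$ if it turns $i$ off. Use the rates (2), but add to the off-rate of $z$ the extra term
$$\lambda^2\cdot(\text{number of conditions of the rule that fail}).$$
Then $\alpha_z+\beta_z\ge\lambda$, the rates in $S$ stay bounded, and $m_z(s)\to\chi(s)$. So Lemma 2 applies. Fix a large $\lambda$.

*Negation nodes.* The number of failed conditions is a sum of terms $s_j$ and $1-s_j$. For each original node $j$, add a node $\bar j$ with bias $\mu-1$ and extra off-rate $\mu^2s_j$. Replace each term $1-s_j$ by $s_{\bar j}$. The rates of the older nodes stay bounded as $\mu\to\infty$, while $\alpha_{\bar j}+\beta_{\bar j}\ge\mu$ and
$$m_{\bar j}=\frac{\mu}{\mu+1+\mu^2s_j}\to1-s_j .$$
So Lemma 2 applies again. Fix a large $\mu$.

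*Relay nodes.* The network now differs from a TCBM only by terms $\kappa\sum_{j\in I}s_j$ in the off-rates of nodes $k\notin I$. A rule node has one such term per block, with $\kappa=\lambda^2$. A negation node $\bar j$ has one, with $I=\{j\}$ and $\kappa=\mu^2$.

Delete these terms. For each distinct set $I$, add a node $z$ of bias $1-\nu^3$. Give it weight $\nu$ to every $j\in I$, and weight $-\kappa\nu^2$ to every $k$ that had a term $\kappa\sum_{j\in I}s_j$. The result is a TCBM. As $\nu\to\infty$,
$$\alpha_z=1+\nu\sum_{j\in I}s_j,\qquad \beta_z=\nu^3+O(\nu^2),\qquad m_z=\nu^{-2}\sum_{j\in I}s_j+O(\nu^{-3}).$$
The older nodes have rates $O(\nu^2)$, so (i) and (ii) hold. The averaged contribution of $z$ to the off-rate of $k$ is $\kappa\nu^2m_z$, which tends to the deleted term. Its averaged back action on $j\in I$ is $\nu m_z$, which tends to 0. Thus (iii) holds.

Each rule accounts for one node and at most three edges. The remaining nodes and edges number $O(|S|+\ell)$. Only the weights $\pm\gamma$ depend on the parameter. $\blacksquare$

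### 4.3 The Exact Construction:

**Theorem 2.** *Every member of $\mathcal T_N$ is exactly the table of a TCBM with $O(4^N)$ reactions. For almost every member, at least $2(4^N-3^N)$ reactions are necessary.*

*Proof.* Let $T_*\in\mathcal T_N$, and let $\Theta\subset\mathcal T_N$ be a closed Euclidean ball with center $T_*$ and radius $r>0$.

Split each Gray code rule of the flag network into two blocks, one for the triples $(x_i,f_{i0},f_{i1})$ with $i\le N/2$ and one for the rest. In these rules each triple takes one of four values, so $\ell=O(N2^N)$. Lemmas 1 and 3 now assign to each $T\in\Theta$ a TCBM with $O(4^N)$ reactions. Its table $\Phi(T)$ is continuous in $T$, and we can arrange that $\lVert\Phi(T)-T\rVert\le r$ throughout $\Theta$.

The continuous map $T\mapsto T_*+T-\Phi(T)$ sends $\Theta$ into itself. By Brouwer's theorem it has a fixed point $T$, and there $\Phi(T)=T_*$.

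For the lower bound, the table of a TCBM on a fixed graph is a locally Lipschitz function of its $n+e$ parameters. By (1), the image has measure zero if $n+e<4^N-3^N$. There are finitely many such graphs. $\blacksquare$

Three choices of table illustrate the theorem, for $N\ge2$.

1. A TCBM can return the exact conditionals of a given BM under every clamping but one, and an arbitrary positive distribution under that one. No set of experiments on the visible steady states that omits a nontrivial clamping can therefore certify inference. When all nodes are accessible, Theorem 1 says that single-node clamps suffice.
2. Despite its symmetric weights, a TCBM can return exactly the interventional distributions $P(y\mid\mathrm{do}(u))$ of any strictly positive causal Bayesian network on $V$.
3. A TCBM can violate the inequality $T^u(y)\ge T^\emptyset(u,y)$, which holds in every acyclic structural causal model, even with latent variables [14].

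## 5 Exact Constructions with Balanced TCBMs

Theorem 2 includes tables of conditionals, but only at exponential size. We now show that the rigid machines of Theorem 1 realize such tables compactly.

Let $g_1,\dots,g_{N+m}$ be the inputs and gates of a Boolean circuit with $N$ inputs and $m$ two-input gates. For real coefficients $c_k$, we call
$$P(x)\ \propto\ \exp\Big(\sum_k c_k\,g_k(x)\Big) \tag{4}$$
a **circuit distribution** with $m$ gates. A BM with $m$ edges is an example, with one AND gate per edge. Every strictly positive distribution is an example with $m<2^N$, with one AND gate per nonlinear monomial of $\log P$.

### 5.1 Reduction to Degree Three:

In this subsection we write bits as spins $\pm1$. An **Ising model** gives a configuration the weight $\exp(\sum J_{\sigma\tau}\sigma\tau+\sum h_\sigma\sigma)$, with finite real couplings $J$ and fields $h$. Its **bonds** are the pairs with nonzero coupling. We use the classical decoration and star–triangle identities [15]. We remove three-spin terms with a hidden spin and cancelling bonds, following the idea of [11].

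**Lemma 4.** *Every circuit distribution with $m$ gates is exactly the visible marginal of an Ising model with $O(N+m)$ spins, in which hidden spins have degree three and visible spins have degree at most one. For a BM of degree at most $d$, with weights and biases at most $w$ in absolute value, the couplings and fields can be bounded in terms of $d$ and $w$.*

*Proof.* We first define a **fork**, which lowers the degree of a spin $\sigma$ by one. Suppose $\sigma$ has bonds $J_1,J_2$ to $\tau_1,\tau_2$. Subdivide them with new spins $\xi_1,\xi_2$. Couple $\xi_k$ to $\sigma$ by $K_k=|J_k|+1$ and to $\tau_k$ by $J_k'$, where
$$\tanh K_k\,\tanh J_k'=\tanh J_k .$$
Summing over $\xi_k$ recovers the old bond up to a constant factor.

Put $K=K_1+K_2+1$. The function
$$\psi(L)=\tfrac12\log\frac{\cosh(K+L)}{\cosh(K-L)}$$
is an odd increasing bijection from $\mathbb R$ to $(-K,K)$. We can therefore define $L_1,L_2$ by $\psi(L_1\pm L_2)=K_1\pm K_2$. Then
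$$\log\sum_{\xi_0=\pm1}e^{\xi_0(K\sigma+L_1\xi_1+L_2\xi_2)}=C_0+K_1\sigma\xi_1+K_2\sigma\xi_2+C\,\xi_1\xi_2$$
for some $C_0,C$. Indeed, the left side is invariant under flipping all three spins, so it has only constant and quadratic terms. Comparing $\sigma=\pm1$ identifies the coefficients involving $\sigma$. Moreover $C>0$, because $L_1+L_2>|L_1-L_2|$ and
$$4C=\log\frac{\cosh2K+\cosh2(L_1+L_2)}{\cosh2K+\cosh2(L_1-L_2)}.$$

Replace the bonds $\sigma\xi_1,\sigma\xi_2$ by this star with center $\xi_0$, and add a bond $-C$ between $\xi_1$ and $\xi_2$. The three new spins have degree three. The degree of $\sigma$ drops by one, and the other old degrees are unchanged. For each configuration of the old spins, summing over the new ones returns the old weight times a fixed constant.

Now view (4) as an Ising model with fields only, in which the gate spins are constrained to their computed values. Eliminate the gates in reverse topological order. To eliminate $g$, apply forks until it has at most one bond, so that it appears only in a factor $e^{g(h+J\tau)}$. Substitute for $g$ its expression in its inputs $\sigma_1,\sigma_2$. The exponent becomes a multilinear polynomial in $\sigma_1,\sigma_2,\tau$, and only a cubic term needs attention.

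A new hidden spin with field $L$, coupled by $L$ to these three spins, contributes $\log 2\cosh\big(L(1+\sigma_1+\sigma_2+\tau)\big)$ to the exponent. The cubic coefficient of this function is
$$\tfrac18\log\frac{\cosh4L}{\cosh^42L}.$$
It is 0 at $L=0$ and tends to $-\infty$, and reversing the coupling to $\tau$ reverses its sign. So any cubic coefficient can be matched. The lower terms are then corrected by fields and at most three bonds.

Each substitution creates at most six bonds. Each fork at a gate lowers the total degree of the input and gate spins by one. Hence at most $12m$ forks occur, and we reach an unconstrained Ising model with $O(N+m)$ spins and bonds.

A further $O(N+m)$ forks bring visible degrees to at most one and hidden degrees to at most three. Finally, repeatedly sum out hidden spins of degree at most two. This produces only fields and bonds, and raises no degree.

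For a BM, start directly from its Ising form and apply forks at the original spins. A fork at one end of an original bond $J$ changes the coupling at the other end to $J'$, which depends only on $J$. Later forks at the first end leave that coupling alone. Each spin then needs fewer than $d$ forks of its own, and each fork creates couplings bounded in terms of the two it removes. This gives the bound. $\blacksquare$

### 5.2 Wires and Junctions from Cliques:

We return to bits $0,1$, and index $2\times2$ matrices by them. By (3), a two-node clique with basal rate 1 contributes the factor
$$H(t)=\begin{pmatrix}1&1\\1&t\end{pmatrix}.$$
Here $t=1+a>1$ for a positive edge, and $t=1/(1+b)<1$ for a negative edge. A **wire** is a path of such cliques with alternating signs, beginning and ending with a negative edge, except that its positive edges may have basal on-rate $p\ge1$. The **matrix** of a wire is the product of its factors, summed over its interior nodes.

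**Lemma 5.** *Let $G$ have positive entries, with $\det G>0$ and $3G_{11}\le\min(G_{01},G_{10})$. Then $G$ is proportional to the matrix of a three-edge wire whose rate constants are at most $G_{00}/G_{11}$.*

*Proof.* The hypotheses give $G_{01},G_{10}<G_{00}/3$. Put
$$t_1=\frac{G_{10}-2G_{11}}{G_{00}-G_{01}},\qquad t_2=\frac{G_{01}-2G_{11}}{G_{00}-G_{10}}.$$
Both lie in $(G_{11}/G_{00},1)$, and $\det G>0$ gives $t_1<G_{10}/G_{00}$. Define
$$Q=\begin{pmatrix}-t_1&1\\1&-1\end{pmatrix}G\begin{pmatrix}-t_2&1\\1&-1\end{pmatrix},$$
so that $H(t_1)\,Q\,H(t_2)=(1-t_1)(1-t_2)\,G$. Direct computation gives
$$Q_{01}=Q_{10}=G_{11},\qquad Q_{11}=G_{00}-G_{01}-G_{10}+G_{11}\in(0,G_{00}),$$
$$Q_{00}=G_{11}-t_1G_{01}-t_2(G_{10}-t_1G_{00})<G_{11}.$$
Also $\det Q=(1-t_1)(1-t_2)\det G>0$, which forces $Q_{00}>0$. Therefore
$$Q=Q_{00}\begin{pmatrix}1&p\\p&p(p+a)\end{pmatrix}$$
with $p=G_{11}/Q_{00}>1$, $a>0$ and $p+a=Q_{11}/G_{11}$. Up to a constant, this is the factor of a positive edge with basal on-rate $p$. $\blacksquare$

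Next we build a **junction** for each spin. For $0<\eta<1$, put $\varepsilon=(\eta^2(2-\eta))^{1/3}<1$.

A hidden spin becomes a positive triangle of nodes $y_1,y_2,y_3$, called **ports**, with $p=1$ and $1+a=1/(\eta(2-\eta))$. For $n=0,1,2,3$, one checks that
$$(1;a)_n=\tfrac12\big[(2-\eta)^{1-n}+\eta^{1-n}\big].$$
With $n=y_1+y_2+y_3$, the choice of $\varepsilon$ turns this into
$$\varepsilon^{n}(1;a)_n=\frac{2-\eta}{2}\sum_{\sigma\in\{0,1\}}\prod_{k=1}^3M(\sigma,y_k),\qquad M=\begin{pmatrix}1&\varepsilon/(2-\eta)\\ \eta/\varepsilon&1\end{pmatrix}. \tag{5}$$

A visible spin becomes the visible node $x$ itself, joined to one port $y$ by a positive edge with $p=1$ and $1+a=\varepsilon^{-2}$. The node $x$ has no negative edge, and its basal off-rate is $1/\varepsilon$. Its factors in (3) satisfy
$$\varepsilon^{y}\cdot\varepsilon^{x}(1;a)_{x+y}=M'(x,y),\qquad M'=\begin{pmatrix}1&\varepsilon\\ \varepsilon&1\end{pmatrix}. \tag{6}$$

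Both $M$ and $M'$ tend to the identity as $\eta\to0$. A junction thus gives its ports slightly noisy copies of one spin. We cancel the noise exactly by placing the inverse matrices in the wires, a change of basis of the kind used in holographic algorithms [16].

### 5.3 Exact Inference:

**Theorem 3.** *For every circuit distribution $P$ with $m$ gates, there is a balanced TCBM with $O(N+m)$ nodes, each with at most three neighbors, such that $T^u=P(\,\cdot\mid u)$ for every clamping, including the empty one. If $P$ is a BM of degree at most $d$, with weights and biases at most $w$ in absolute value, the rate constants can be bounded in terms of $d$ and $w$ alone.*

*Proof.* Take the Ising model of Lemma 4. An isolated visible spin becomes an isolated node, whose odds $p_i/q_i$ can be any positive number. Absorb every other field into an incident bond. Then the remaining weight is $\prod_e W_e(\sigma,\tau)$, over bonds $e=\sigma\tau$, where each $W_e$ has positive entries and nonzero determinant.

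Replace each spin $\sigma$ by its junction, with one port per bond. Let $M_\sigma$ be $M$ or $M'$ as appropriate, and put
$$\widetilde W_e=M_\sigma^{-1}\,W_e\,(M_\tau^{-1})^{\mathsf T},\qquad D=\operatorname{diag}(1,\varepsilon).$$
As $\eta\to0$, $\widetilde W_e\to W_e$. We claim that for small $\eta$, some wire has matrix proportional to $D\widetilde W_eD$.

If $\det W_e>0$, this follows from Lemma 5, since the ratios $G_{11}/G_{01}$ and $G_{11}/G_{10}$ are $O(\varepsilon)$.

If $\det W_e<0$, use the identity
$$\varepsilon\,H(\varepsilon^{-2})H(\varepsilon^{2})=D^{-1}YD,\qquad Y=\begin{pmatrix}2\varepsilon&1+\varepsilon^2\\1+\varepsilon^2&2\varepsilon\end{pmatrix}.$$
The matrix $\widetilde W_eY^{-1}$ tends to $W_e$ with its columns exchanged, which has positive determinant. So Lemma 5 applies to $D\widetilde W_eY^{-1}D$. Appending a positive edge $H(\varepsilon^{-2})$ and a negative edge $H(\varepsilon^2)$ proves the claim.

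Fix one such $\eta$ for all bonds, and join the two ports of each bond by its wire. The positive components are uniform edges and triangles, and the negative edges form a matching. Apart from isolated nodes, only interior wire nodes have $p_i>1$, and only visible nodes have $q_i>1$. So this is a TCBM, it satisfies Theorem 1(d), and its degrees are at most three.

Now sum (3) over the hidden nodes. The matrices $D$ supply the port factors $\varepsilon^{y}$ in (5) and (6). Summing over the two ports of $e$ then gives $M_\sigma\widetilde W_eM_\tau^{\mathsf T}=W_e$, and the sums over $\sigma$ in (5) run over the hidden Ising spins. The visible marginal is therefore $P$, and Theorem 1(b) gives its conditionals.

In the BM case, Lemma 4 places all the $W_e$ in a compact set of positive matrices determined by $d$ and $w$. One $\eta$ works for all nonsingular matrices in that set, since $\det M_\sigma>0$. The bound then follows from Lemma 5. $\blacksquare$

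The size is optimal up to a constant factor. By Theorem 1, a balanced TCBM on $n$ nodes has at most $2n$ free parameters, namely two per nontrivial clique and one per singleton. So almost every BM on a given graph with $m$ edges needs $n\ge(N+m)/2$, and almost every distribution needs $n\ge(2^N-1)/2$.

## 6 Discussion

The TCBM was introduced as an approximation, but its inexactness comes from copying the weights of a BM directly. With hidden nodes and different weights, the same reactions perform exact inference. They can also answer every clamping with an unrelated distribution. Table 1 summarizes these results.

| Target table | Machine | Reactions |
|---|---|---|
| Conditionals of a BM with $m$ edges | Balanced TCBM | $\Theta(N+m)$ |
| Conditionals of any positive distribution | Balanced TCBM | $\Theta(2^N)$ |
| Any positive distribution for each clamping | TCBM | $\Theta(4^N)$ |

**Table 1.** Exact realizations with $N$ visible nodes. The lower bounds hold for almost every target, within the stated class of machines.

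For biological networks the lesson is one of caution. Even perfectly reciprocal catalysis does not imply that the response to a perturbation reflects the correlations seen at rest. In a TCBM with unobserved switches, the visible steady state at rest places no restriction on that response.

Several questions remain. The weights in Theorem 2 come from nested separations of time scale followed by a fixed point argument, and we have not bounded them. We have not estimated mixing times for any of the constructions. It would be useful to know which tables other than conditionals have exact TCBMs of polynomial size, and in particular whether the interventional tables of sparse causal networks do. Finally, our detector relies on the fluctuations of single molecules, and we do not know how much of Theorem 2 survives at high copy number.

## 7 Appendix

### 7.1 Proof of Lemma 2:

Fix a clamping, and let $\langle\cdot\rangle$ denote expectation in the clamped steady state of the network on $S\sqcup F$. Let $\zeta$ be $2|S|$ times the ratio in (i), so that $\zeta\to0$ uniformly on $\Theta$.

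For $z\in F$ and a function $g(s)$, apply stationarity to the function $z\,g/(\alpha_z+\beta_z)$. Flips of $z$ contribute $(m_z-z)g$ to its generator, and flips of other nodes of $F$ contribute nothing. Flips in $S$ contribute at most $z\,\zeta\max|g|$ in absolute value. Hence
$$\big|\langle zg\rangle-\langle m_zg\rangle\big|\le\zeta\,\langle z\rangle\max|g|. \tag{7}$$
Taking $g=1$ shows that $\langle z\rangle\le2\max m_z$ once $\zeta\le1/2$.

Now fix a function $g_0(s)$. For each unclamped $i\in S$, apply (7) to $g(s)=c_{iz}(s)\big(g_0(s^i)-g_0(s)\big)$. The error is at most
$$4\zeta\,\max|g_0|\cdot\max c_{iz}\cdot\max m_z,$$
which tends to 0 by (ii). In the identity $\langle\mathcal Lg_0\rangle=0$ we may therefore replace each $z$ by $m_z$, with vanishing error. By (iii), $\langle\mathcal L^{\mathrm{target}}g_0\rangle\to0$ uniformly on $\Theta$, where $\mathcal L^{\mathrm{target}}$ is the generator of the clamped target.

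Take any sequence with $\lambda\to\infty$ along which the parameter converges in $\Theta$. Every limit point of the marginals on $S$ is stationary for the clamped target at the limiting parameter, so it equals the unique stationary distribution of that chain. Since $\Theta$ is compact and the target's table is continuous, the tables converge uniformly. $\blacksquare$
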